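# Limits of the Mallows criterion for heteroskedastic nonlinear regressions with many regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear regressions with unknown heteroskedasticity, leave-out variance estimates make the Mallows criterion asymptotically optimal even when leverages do not vanish. We show that, among analytic links with positive derivative, this property characterizes linearity. For every nonaffine link and every positive bound on leverages, there is a fixed design on which no rule selects between two nested quasi-likelihood fits with asymptotically optimal in-sample risk. This holds although the larger model is correct and the errors are normal with nearly equal variances. We then measure the unavoidable loss in the choice between pooled and separate fits, when there is one coefficient per group of $T$ observations and the errors are sub-Gaussian. A higher-order leave-out criterion makes this loss exponentially small in $T$, and no rule attains a faster than exponential rate over these designs.

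Keywords: model selection, Mallows criterion, conditional heteroskedasticity, many regressors, nonlinear regression, incidental parameters.

## 1 Introduction and setup

The criterion of Mallows (1973) selects a linear regression with asymptotically minimal risk (Li, 1987). Under heteroskedasticity its penalty involves unknown variances, and the classical feasible substitutes require vanishing leverages (Andrews, 1991). Anatolyev (2021) removed that requirement by using the leave-out variance estimates of Kline, Saggio and Sølvsten (2020) and Jochmans (2022). He cautioned that the approach might be confined to linear models, and left open how to adjust it for nonlinear ones.

We show that no adjustment can restore the guarantee. For any nonaffine analytic link with positive derivative, there are designs with arbitrarily small leverages on which the data do not reveal which of two models predicts better. The result covers all selection rules, including cross-validation and the bootstrap. It holds under exact normality, and it extends to model averaging. We also show how close to optimality one can come in the decision whether to pool groups of $T$ observations. With sub-Gaussian errors, the smallest attainable relative excess risk is $e^{-\Theta(T)}$ for the logistic, probit and exponential links.

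The closest earlier results concern discrete panel data. There, slope coefficients (Chamberlain, 2010) and average effects (Chernozhukov, Fernández-Val, Hahn and Newey, 2013) may be unidentified, and the identified sets may shrink exponentially in $T$. Those arguments use the finite support of the outcome, which is unavailable under normality. Dhaene and Weidner (2023) and Bonhomme, Jochmans and Weidner (2024) reduce incidental parameter bias to high order in likelihood models, whereas our criterion specifies only the mean. Chen (2026) studies identification of error covariances in linear models. Rahnama Rad, Zhou and Maleki (2020) and Park and Lee (2026) estimate out-of-sample errors of nonlinear models under distributional assumptions on the regressors. Our target is the conditional in-sample risk for which the Mallows criterion is designed.

Consider the regression
$$y_i=g_i+e_i,\qquad i=1,\dots,n,$$
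with fixed regressors and independent mean-zero errors of unknown variances $\sigma_i^2$. Model $q\in Q=\{1,\dots,\bar q\}$ approximates $g_i$ by $F(z_i(q)'\beta(q))$. Throughout, the link $F:\mathbb R\to\mathbb R$ is known and real analytic, and $F'>0$. The number of models is fixed, their regressor matrices have full column rank, and model $\bar q$ nests the others. Let $P(q)$ be the projection matrix on the regressors of model $q$.

The quasi-maximum likelihood (QML) fit $\hat g_i(q)=F(z_i(q)'\hat\beta(q))$ solves
$$\sum_{i=1}^n z_i(q)\,(y_i-\hat g_i(q))=0.\tag{1}$$
For affine $F$ this is least squares. The prediction risk is $R(q)=E\|\hat g(q)-g\|^2$. A *selection rule* $\hat q$ is any, possibly randomized, function of the responses and regressors. It is *asymptotically optimal* if $R(\hat q)/\min_qR(q)\xrightarrow{P}1$.

## 2 Generalized Mallows criteria for nonlinear fits

The infeasible criterion for a general fit uses the covariance penalty (Efron, 2004):
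$$GC_p^0(q)=\|y-\hat g(q)\|^2+2\sum_{i=1}^n\operatorname{cov}(y_i,\hat g_i(q)).$$
Its expectation is $R(q)$ plus a constant. Write $\hat e(q)=y-\hat g(q)$. For the identity link, the feasible criterion of Anatolyev (2021) is
$$\|\hat e(q)\|^2+2\sum_{i=1}^nP_{ii}(q)\,\frac{y_i\hat e_i(\bar q)}{1-P_{ii}(\bar q)}.\tag{2}$$
For a general link, a plug-in criterion in the spirit of Takeuchi (1976) is
$$\|\hat e(q)\|^2+2\sum_{i=1}^n\frac{\partial\hat g_i(q)}{\partial y_i}\,\hat e_i(q)^2.\tag{3}$$

The difficulty with nonlinear fits already appears in a *grouped design*. There are $N$ units with $T\ge2$ observations each, and a basic regressor takes the values $x=(x_1,\dots,x_T)\in(0,\infty)^T$ within each unit. The response vector of unit $j$ is
$$y_j=m(\alpha_j)+e_j,\qquad m(\alpha)=\big(F(x_1\alpha),\dots,F(x_T\alpha)\big)',\qquad \alpha_j\in[-1,1].$$
Model 1 imposes a common coefficient. Model 2 gives each unit its own coefficient, so it is correctly specified, has $n/T$ regressors, and has leverages $x_t^2/\|x\|^2$. We let $N\to\infty$ with $T$ and $x$ fixed.

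Put $\zeta=x/T$, $u(\alpha)=\zeta'm(\alpha)$ and $G=m\circ u^{-1}$. If $F$ is bounded on one side, (1) may have no solution. We then use the limiting fit, which means that $G$ is continued as a constant beyond the range of $u$. The function $G$ is Lipschitz, because its coordinates are nondecreasing and $\zeta'G(v)=v$ on that range. With $\bar y=N^{-1}\sum_jy_j$, the fitted values for unit $j$ in the two models are $\pi(\bar y)$ and $\pi(y_j)$, where
$$\pi(y)=G(\zeta'y).$$
We also consider nonlinear least squares (NLS). There $\pi(y)$ is a measurably chosen point nearest to $y$ in the closure $\mathcal M$ of the curve $m(\mathbb R)$.

The covariance penalty of one unit is $E[y'\pi(y)]-r$, where
$$r=m(\alpha)'E\pi(y).\tag{4}$$
The first term has an obvious unbiased estimate. Feasible selection therefore depends on whether the average of $r$ over units can be learned.

## 3 Asymptotic optimality

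Fix $h\in[0,1)$. The following conditions parallel those used for linear models.

**Assumption 1** *There are finite positive constants $\underline C$ and $\overline C$, not depending on $n$, such that*

*(i) $\sigma_i^2\ge\underline C$ and $Ee_i^4\le\overline C$ for all $i$;*

*(ii) $g_i=F(z_i(\bar q)'\beta)$ for some $\beta$ with $\max_i|z_i(\bar q)'\beta|\le\overline C$;*

*(iii) $\limsup_n\max_iP_{ii}(\bar q)\le h$;*

*(iv) $\min_{q\in Q}R(q)\to\infty$.*

Part (ii) makes the largest model exactly correct, so the negative results below are not caused by misspecification. In part (iii), $h=0$ is the classical condition, and $h>0$ admits regressor sets proportional to the sample size.

**Theorem 1.**

(a) If $F$ is not affine and $h>0$, no rule is asymptotically optimal along all sequences satisfying Assumption 1. This remains true if one considers only two models whose risks are both of order $n$, and normal errors with $\max_i\sigma_i^2/\min_i\sigma_i^2\le1+\epsilon$, for any given $\epsilon>0$.

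(b) Let Assumption 1 hold. If $F$ is affine, criterion (2) applied to $y_i-F(0)$ is asymptotically optimal. If $h=0$ and $F'$, $1/F'$ and $F''$ are bounded, criterion (3) is asymptotically optimal.

Hence, for links with these bounds, *a rule that is optimal for all designs exists if and only if the link is affine or the leverages vanish.* The affine case is essentially the theorem of Anatolyev (2021). All proofs are in the Appendix.

Part (a) follows from a result about individual grouped designs. For a class $\mathcal E$ of error distributions, let the *regret* $\Delta(\mathcal E)$ be the infimum of those $\delta>0$ for which some rule satisfies
$$\sup\ \Pr\Big\{R(\hat q)>(1+\delta)\min_qR(q)\Big\}\to0\quad\text{as }N\to\infty.\tag{5}$$
The supremum is over all $\alpha_j\in[-1,1]$ and all independent errors with distributions in $\mathcal E$. We use two classes of mean-zero distributions:

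- $\mathcal S_\sigma$ contains those with $Ee^2\ge\sigma^2/2$ and $E\exp(e^2/4\sigma^2)\le2$.
- $\mathcal N_{\sigma,\epsilon}$ contains the normal ones with variance in $[\sigma^2,(1+\epsilon)\sigma^2]$.

We call a function on an interval *entire* if it extends holomorphically to the complex plane.

**Theorem 2.** For every link and every grouped design there is $\sigma_0>0$ such that the following holds for $0<\sigma\le\sigma_0$.

(a) For both QML and NLS, $\Delta(\mathcal S_\sigma)=0$ if and only if $\mathcal M$ is a whole straight line.

(b) For QML, if $G$ is not entire, then $\Delta(\mathcal N_{\sigma,\epsilon})>0$ for every $\epsilon>0$. This condition holds for every $x$ when $F$ is bounded above or below. For any nonaffine $F$, it holds for all but at most one of the designs in which $x$ has $k$ ones and $T-k$ twos, $0<k<T$.

The bound on $\sigma$ only ensures that model 2 is sometimes the better one. The set $\mathcal M$ is a whole line exactly when $F$ is affine, or when $F$ maps onto $\mathbb R$ and all $x_t$ are equal. In both cases the model is linear after reparameterization.

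With normal errors of known variances, the lemma of Stein (1981) gives an unbiased estimate of the QML penalty. The obstacle in part (b) is thus ignorance of the variances. Yet unbiased variance estimates do not remove it. When all $x_t$ are equal, the linear leave-out estimate of every $\sigma_i^2$ is exactly unbiased, and optimal selection is still impossible for the logistic link.

The impossibility extends to averaging, and to a nonlinear estimator in a linear model.

**Corollary 1.**

(a) Theorem 1(a) also holds for the choice of a weight $w\in[0,1]$ in the average $w\hat g(1)+(1-w)\hat g(2)$.

(b) Take any grouped design with the identity link, errors in $\mathcal N_{1,\epsilon}$, and $\alpha_j$ ranging over a sufficiently large bounded interval. No rule is asymptotically optimal, along all such sequences, for choosing between the lasso fits of model 2 with two fixed penalties $0\le\lambda_1<\lambda_2$.

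## 4 Alternative penalty estimates

The leave-out idea estimates a product of two expectations by computing the factors from disjoint observations. In (4), the fit uses all $T$ observations of the unit, and $m(\alpha)$ need not have an unbiased estimate. We deal with both problems approximately. In this section the fit is QML, $x\in[1,2]^T$, and $y$ denotes the responses of one unit.

First, we estimate $m(\alpha)$ from a subset $S\subset\{1,\dots,T\}$ with $|S|\ge T/2$. Let $t_1,\dots,t_K$ be its first $K\le T/4$ elements. Let $\tilde\alpha$ be the QML estimate from its remaining elements, restricted to $[-1,1]$. Define the divided differences
$$f_0=m,\qquad f_k(\alpha)=\frac{f_{k-1}(\alpha)-f_{k-1}(\tilde\alpha)}{m_{t_k}(\alpha)-m_{t_k}(\tilde\alpha)},$$
extended to $\alpha=\tilde\alpha$ by continuity, and put
$$\check m(S)=\sum_{k=0}^{K-1}f_k(\tilde\alpha)\prod_{l=1}^k\big(y_{t_l}-m_{t_l}(\tilde\alpha)\big).\tag{6}$$
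No response appears twice in a product, so the conditional expectation of (6) given $\tilde\alpha$ involves no error variances.

Second, let $G_L(v)=\sum_{k\le L}b_kv^k$ be the Chebyshev expansion of $G$ on $u([-2,2])$, truncated at degree $L\le T/2$. Polynomial approximation is used here much as in Lepski, Nemirovski and Spokoiny (1999). Each monomial of $G_L(\zeta'y)$ leaves at least half of the responses unused, and we pair it with (6) computed from them:
$$\hat r(y)=\sum_{k=0}^L\ \sum_{t_1,\dots,t_k=1}^T\Big(\prod_{l=1}^k\zeta_{t_l}y_{t_l}\Big)\,b_k'\check m\big(\{t_1,\dots,t_k\}^c\big).\tag{7}$$
The *higher-order leave-out criterion* is
$$GC_p(1)=\|\hat e(1)\|^2,\qquad GC_p(2)=\|\hat e(2)\|^2+2\sum_{j=1}^N\big\{y_j'\pi(y_j)-\hat r(y_j)\big\}.\tag{8}$$
The one-parameter model needs no penalty at this scale.

**Theorem 3.** Fix $\sigma>0$. There are positive constants $c,C,T_0,\kappa_1,\kappa_2$, depending only on $F$ and $\sigma$, such that the following holds.

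(a) For $T\ge T_0$ and every $x\in[1,2]^T$, criterion (8) with $K=\lfloor\kappa_1T\rfloor$ and $L=\lfloor\kappa_2T\rfloor$ satisfies (5) over $\mathcal S_\sigma$ with $\delta=e^{-cT}$.

(b) If $F$ is bounded above or below, then $\Delta(\mathcal S_\sigma)\ge e^{-CT}$ for $T\ge T_0$ and every $x\in[1,2]^T$.

(c) If $F$ is not affine, then $\sup_{x\in[1,2]^T}\Delta(\mathcal S_\sigma)\ge e^{-CT}$ for infinitely many $T$.

In these designs, the cost of nonlinearity is therefore exponentially small in the inverse leverage. By comparison, the plug-in penalty in (3) has relative bias of order $1/T$ already in a homoskedastic linear model. The variance of (7) may grow rapidly with $T$, so part (a) is a statement about large $N$.

## 5 Numerical evidence

An exact calculation shows that the loss can be appreciable in short panels. Let $T=2$, and let both responses of a unit have the same mean $g\ge0$. This is the closure of the exponential model with $x=(1,1)$, and the fit is $\max\{(y_1+y_2)/2,0\}$. The example uses boundary values to keep the arithmetic simple.

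Let the responses be independent with values $\pm1$. The risk per observation of the separate fit is then $(1+g^2-2g^3)/4$. The limiting risk of the pooled fit is the variance of $g$ across units. Table 1 compares two populations of units.

Table 1: Two observationally equivalent populations

| | population A | population B |
|---|---|---|
| values of $g$ | $1/6,\ 1$ | $0,\ 5/6$ |
| their shares | $3/5,\ 2/5$ | $2/5,\ 3/5$ |
| $48\times$ probabilities of $++,\ +-,\ -+,\ --$ | $29,\ 7,\ 7,\ 5$ | $29,\ 7,\ 7,\ 5$ |
| $72\times$ risk of the separate linear fit | $21$ | $21$ |
| $72\times$ risk of the pooled fit | $12$ | $12$ |
| $72\times$ risk of the separate nonlinear fit | $11$ | $13$ |

The two populations generate the same distribution of data, and the linear fit has the same risk in both. The ranking of the last two fits is reversed. In one of the populations, any rule incurs an excess risk above 8% with limiting probability at least one half.

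## 6 Concluding remarks

With unknown heteroskedasticity, a design-free guarantee of optimal selection among many regressors is special to linear models. For nonlinear ones, one must restrict the design or the errors, or accept approximate optimality.

Our negative results do not exclude optimal criteria for particular designs of other types. Nor do they cover models, such as binary logit, in which the mean determines the error distribution. Theorem 3 is proved only for grouped designs, and its lower bounds use non-normal errors. Whether regret of order $e^{-c/h}$ is attainable for all designs with leverages at most $h$ remains open.

## Appendix: Proofs

Positive constants $c$ and $C$ may change from line to line. We use four classical facts.

- **Whitney's inequality** (Sendov, 1987). A continuous $\phi$ on a compact interval $I$ is approximated uniformly by a polynomial of degree less than $k$, with error at most $6\sup\big|\sum_{l}(-1)^l\binom kl\phi(v+l\eta)\big|$. The supremum is over $v,\,v+k\eta\in I$.
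- **Bernstein's theorem** (DeVore and Lorentz, 1993, Ch. 7). If $\phi$ is holomorphic and bounded in a complex neighborhood of $I$, its Chebyshev expansion converges geometrically, with constants determined by the bound, the interval and the neighborhood. If the errors $E_k$ of best approximation by polynomials of degree $k$ satisfy $E_k^{1/k}\to0$, then $\phi$ is entire.
- **The Bunt–Motzkin theorem** (Deutsch, 2001, Ch. 12). A closed subset of $\mathbb R^T$ in which every point of $\mathbb R^T$ has a unique nearest point is convex.
- **The Artin–Rees lemma** (Atiyah and Macdonald, 1969, Cor. 10.10). Let $A$ be a finitely generated module over a Noetherian ring, $\mathfrak M$ a submodule, and $\mathfrak a$ an ideal of the ring. Then $\mathfrak M\cap\mathfrak a^kA\subset\mathfrak a\mathfrak M$ for some $k$.

Sections A.1–A.5 concern grouped designs. Let $V$ be the span of the vectors $m(\alpha)-m(\alpha')$. By analyticity, those with $\alpha,\alpha'\in[-1,1]$ already span $V$.

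### A.1 Reduction to the functional $r$

A *type* $\vartheta$ consists of a value of $\alpha$ and $T$ error distributions from the class considered. Write $\mathbb P_\vartheta$ for the distribution of $y$, $m_\vartheta$ for its mean, and $r(\vartheta)$ for (4). The *unit risk* is $E_\vartheta\|\pi(y)-m_\vartheta\|^2$.

For both fits, $\|\pi(y)-m(\alpha)\|\le C\|y-m(\alpha)\|$ for all $y$ and $\alpha$, and $y\mapsto\|\pi(y)-y\|$ is Lipschitz. Unit risks therefore have a finite upper bound $\overline R$. They are positive for types with a normal component, and our lower bounds use only such types.

Suppose the types are drawn independently from a prior $\mu$, and put $\bar m=\int m_\vartheta\,d\mu$. By the law of large numbers, $R(q)/N$ converges almost surely to $\mathcal R_q(\mu)$, where
$$\mathcal R_1(\mu)=\|\pi(\bar m)-\bar m\|^2+\int\|m_\vartheta-\bar m\|^2d\mu$$
and $\mathcal R_2(\mu)$ is the average unit risk. The difference $\mathcal D=\mathcal R_1-\mathcal R_2$ equals
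$$\mathcal D(\mu)=\|\pi(\bar m)-\bar m\|^2-\|\bar m\|^2-\int E_\vartheta\|\pi(y)\|^2d\mu+2\int r\,d\mu.\tag{9}$$
All terms but the last depend only on the mixture $\int\mathbb P_\vartheta\,d\mu$.

Let $\mu_0$ put all mass on $\alpha=0$, and let $\mu_1$ put equal masses on $\alpha=\pm1$, both with $N(0,\sigma^2)$ errors. Then $\mathcal D(\mu_0)<0$. Since $\mathcal R_2(\mu_1)\le C\sigma^2$, there is $\sigma_0$ such that $\mathcal D(\mu_1)>0$ for $\sigma\le\sigma_0$.

Call a finite signed measure $\nu$ on types *invisible* if $\int\mathbb P_\vartheta\,d\nu=0$. The next lemma is a two-prior argument of the usual kind (Tsybakov, 2009, Ch. 2).

**Lemma 1.** Let $\nu$ be invisible, with total variation one and $\int r\,d\nu\ne0$. Let $\kappa\in(0,1)$ satisfy
$$\mathcal D\big((1-\kappa)\mu_0+\kappa|\nu|\big)<0<\mathcal D\big((1-\kappa)\mu_1+\kappa|\nu|\big),\tag{10}$$
and let $0<\delta<\kappa|\int r\,d\nu|/\overline R$. For every rule there is a sequence of configurations of types along which both risks are of order $N$ and
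$$\liminf\Pr\{R(\hat q)>(1+\delta)\min_qR(q)\}\ge1/2.$$
For $\sigma\le\sigma_0$, condition (10) holds for all small $\kappa$.

*Proof.* The function $\mathcal D$ is continuous along segments. This proves the last claim, and it gives a prior $\mu$ between the two in (10) with $\mathcal D(\mu)=0$.

Since $\mu\ge\kappa|\nu|$ and $\nu$ has total mass zero, $\mu_\pm=\mu\pm\kappa\nu/2$ are priors, and $\mu_\pm\ge\mu/2$. They generate the same distribution of data. By (9), $\mathcal D(\mu_\pm)=\pm\kappa\int r\,d\nu$. As $\mathcal R_1(\mu)=\mathcal R_2(\mu)>0$, the coefficient $\alpha$ is nondegenerate under $\mu$, hence under $\mu_\pm$. All four limiting risks are therefore positive.

The better model differs between the two priors, and under each the limiting ratio of the larger risk to the smaller exceeds $1+\delta$. The probabilities of choosing the limiting worse model add up to one, so one of them is at least $1/2$. Under that prior, both $R(q)/N$ are close to their limits with probability tending to one. Some configuration with this property has error probability at least $1/2-o(1)$. ∎

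**Lemma 2.** Let $\pi$ be Lipschitz. Suppose that, uniformly over types, a statistic $\hat r(y)$ has bounded variance and bias at most $b$ for $r$, and unit risks are at least $\underline R>2b$. Then (8) satisfies (5) for every $\delta>2b/(\underline R-2b)$.

*Proof.* The quantity $GC_p(2)-\|e\|^2-R(2)$ is a sum of $N$ independent terms with bounded variances and means $2(r-E\hat r)$. Since $\pi(\bar y)=\pi(E\bar y)+O_p(N^{-1/2})$, also in mean square, we have $GC_p(1)-\|e\|^2-R(1)=O_p(\sqrt N)$ uniformly. A wrong choice thus implies $|R(1)-R(2)|\le2bN+O_p(\sqrt N)$. Finally, $\min_qR(q)\ge N\underline R-|R(1)-R(2)|$. ∎

### A.2 Sub-Gaussian errors

For $a,d\in\mathbb R^T$, with $\odot$ denoting the elementwise product, define the mixed second difference
$$\Box\pi=\sum_{k\in\{0,1,2\}^T}\ \prod_{t=1}^T(-1)^{k_t}\binom2{k_t}\ \pi(a+k\odot d).$$
Its coefficients sum to zero, so $\Box\pi\in V$.

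**Lemma 3.** Let $\alpha_1\ne\alpha_2$ be in $[-1,1]$. Let all $d_t\neq0$, and let all $a_t$ and $a_t+2d_t$ lie in $[-B,B]$. There are $\gamma>0$, depending only on $\sigma$, $B$ and a bound for $|m_t|$ on $[-1,1]$, and an invisible $\nu$ for $\mathcal S_\sigma$ of total variation one, such that
$$\int r\,d\nu=\tfrac12(\gamma/4)^T\,\big(m(\alpha_1)-m(\alpha_2)\big)'\Box\pi.$$

*Proof.* Let $\Lambda_t^+$ put equal masses on $a_t$ and $a_t+2d_t$, and let $\Lambda_t^-$ be the point mass at $a_t+d_t$. For $\varsigma\in\{\pm1\}^T$, let type $(\alpha,\varsigma)$ have independent responses
$$y_t\sim(1-\gamma)\,N\!\Big(\frac{m_t(\alpha)-\gamma(a_t+d_t)}{1-\gamma},\,\sigma^2\Big)+\gamma\,\Lambda_t^{\varsigma_t}.$$
Their means are $m_t(\alpha)$. The errors belong to $\mathcal S_\sigma$ for small $\gamma$, because $E\exp(e^2/4\sigma^2)\to\sqrt2$ as $\gamma\to0$. The signed measure
$$\sum_\varsigma\Big(\prod_t\varsigma_t\Big)\mathbb P_{(\alpha,\varsigma)}=\gamma^T\bigotimes_t(\Lambda_t^+-\Lambda_t^-)$$
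does not depend on $\alpha$, and it integrates $\pi$ to $(\gamma/2)^T\Box\pi$. Let $\nu$ give mass $2^{-T-1}\prod_t\varsigma_t$ to $(\alpha_1,\varsigma)$ and the opposite mass to $(\alpha_2,\varsigma)$. ∎

**Lemma 4.** For QML and NLS, if $\Box\pi=0$ for all $a,d$, then $\mathcal M$ is a whole line.

*Proof.* For QML, take $d_t=\eta/\zeta_t$. All differences of $G$ of order $2T$ then vanish, so $G$ is a polynomial. Being Lipschitz and nonconstant, it is affine, and its range $\mathcal M$ is a line.

For NLS, note that distinct points of $\mathcal M$ are strictly ordered in every coordinate. If $\mathcal M$ is convex, it therefore lies in a line with a positive direction vector $v$. Then $\pi$ is a Lipschitz function of $v'y$, and the previous argument applies.

If $\mathcal M$ is not convex, some $y^0$ has a compact set $\mathcal K$ of nearest points whose smallest and largest elements $p^-$ and $p^+$ differ. For any $w$, every limit point of $\pi(y^0+\eta w)$ as $\eta\downarrow0$ lies in $\mathcal K$ and maximizes $w'p$ there. Indeed, comparing squared distances gives $w'\pi(y^0+\eta w)\ge w'p$ for all $p\in\mathcal K$.

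Take $w=\mathbf 1-\lambda k$ with $k\in\{0,1,2\}^T$. For $k=0$ the only maximizer is $p^+$. For $k\ne0$, any maximizer $p$ satisfies $\lambda k'(p-p^-)\le\mathbf 1'(p^+-p^-)$. By compactness and strict ordering, such $p$ tend to $p^-$ as $\lambda\to\infty$. Choose $a=y^0+\eta\mathbf 1$ and $d=-\eta\lambda\mathbf 1$, with $\lambda$ large and then $\eta$ small. Then $\Box\pi$ is close to $p^+-p^-\ne0$, a contradiction. ∎

### A.3 Normal errors

A normal type is a pair $(\alpha,s)$, with $y\sim N(m(\alpha),\operatorname{diag}s)$.

**Lemma 5.** Let $G:\mathbb R\to\mathbb R^T$ be any Lipschitz function that has increments in $V$ and is not entire. Put $r(\alpha,s)=m(\alpha)'EG(\zeta'y)$. For every open interval $I$ and open box $\mathcal B\subset(0,\infty)^T$, there is an invisible $\nu$, compactly supported in $I\times\mathcal B$, with $\int r\,d\nu\ne0$.

*Proof.* We find differential equations in $(\alpha,s)$ that the distribution of $y$ obeys, and show that $r$ violates one of them.

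*Step 1: the equations.* For $\xi\in\mathbb R^T$, put
$$p_k(\alpha;\xi)=e^{-\xi'm(\alpha)}\,\partial_\alpha^ke^{\xi'm(\alpha)},\qquad k\ge0.$$
This is a polynomial in the linear forms $\xi'\partial_\alpha^lm$, $l\ge1$, so its gradient $\nabla p_k$ in $\xi$ lies in $V$.

A *relation* is a finite sequence $\mathbf c=(c_k(\alpha;\xi))$ of polynomials in $\xi_1^2,\dots,\xi_T^2$, with coefficients analytic in $\alpha$, such that $\sum_kc_kp_k=0$. Let $\mathcal L_{\mathbf c}$ be the operator obtained from $\sum_kc_k\partial_\alpha^k$ by replacing each $\xi_t^2$ with $2\partial_{s_t}$. It annihilates the moment generating function $\exp\{\xi'm(\alpha)+\sum_ts_t\xi_t^2/2\}$ for every $\xi$.

Let $\varphi$ be smooth and compactly supported in $I\times\mathcal B$, and let $\nu$ have density $\mathcal L_{\mathbf c}^*\varphi$, where $\mathcal L_{\mathbf c}^*$ is the formal adjoint. Then $\nu$ is invisible, and $\int r\,d\nu=\int\varphi\,\mathcal L_{\mathbf c}r$. It suffices to find a relation with $\mathcal L_{\mathbf c}r\not\equiv0$ on $I\times\mathcal B$.

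*Step 2: their effect on $r$.* Let $\Gamma(u,v)$ be the mean of $G$ under $N(u,v)$. It is entire in $u$ and satisfies $2\partial_v\Gamma=\partial_u^2\Gamma$. We have $r=m(\alpha)'\Gamma(u,v)$ at $u=\zeta'm(\alpha)$ and $v=\sum_t\zeta_t^2s_t$. Hence $2\partial_{s_t}$ acts on $\Gamma$ as $\zeta_t^2\partial_u^2$.

Differentiating the definition of $p_k$ in $\xi$ gives $\partial_\alpha^k(me^{\xi'm})=(mp_k+\nabla p_k)e^{\xi'm}$. The chain rule therefore yields $\partial_\alpha^kr=[(mp_k+\nabla p_k)(\alpha;\zeta\partial_u)]'\Gamma$. The terms $mp_k$ cancel in a relation, which leaves
$$\mathcal L_{\mathbf c}r=\chi_{\mathbf c}(\alpha;\partial_u)'\Gamma(u,v),\qquad\chi_{\mathbf c}(\alpha;\omega)=\sum_kc_k(\alpha;\omega\zeta)\,\nabla p_k(\alpha;\omega\zeta).\tag{11}$$

*Step 3: there are enough relations.* Let $\mathbb K$ be the field of fractions of the ring of polynomials in $\omega$ whose coefficients are real analytic functions of $\alpha$. Let $V_{\mathbb K}$ be the span of $V$ over $\mathbb K$. We suppress $\alpha$ and claim that
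$$\text{the pairs }\big(\chi_{\mathbf c}(\omega),\chi_{\mathbf c}(-\omega)\big)\text{ span }V_{\mathbb K}\times V_{\mathbb K}.\tag{12}$$

If not, some nonzero $(b_+,b_-)\in V_{\mathbb K}\times V_{\mathbb K}$ is orthogonal to all of them. Put
$$\lambda_k=b_+'\nabla p_k(\omega\zeta)+b_-'\nabla p_k(-\omega\zeta).$$
Then $\sum_kc_k(\omega\zeta)\lambda_k=0$ for every relation. The same holds whenever $\sum_kc_kp_k=0$ with $c_k\in A_0=\mathbb K[\xi_1^2,\dots,\xi_T^2]$, as one sees by clearing denominators and expanding in powers of $\omega$. So
$$\ell\Big(\sum_kc_kp_k\Big)=\sum_kc_k(\omega\zeta)\lambda_k$$
is a well-defined $\mathbb K$-linear functional on the $A_0$-module $\mathfrak M\subset A=\mathbb K[\xi]$ generated by the $p_k$. It vanishes on $\mathfrak a\mathfrak M$, where $\mathfrak a$ is the ideal of $A_0$ generated by the $\xi_t^2-\omega^2\zeta_t^2$.

The ring $A_0$ is Noetherian, and $A$ is a finitely generated $A_0$-module. By the Artin–Rees lemma, $\ell$ vanishes on $\mathfrak M\cap\mathfrak a^JA$ for some $J$. Hence it extends to a $\mathbb K$-linear functional on $A$ that vanishes on $\mathfrak a^JA$, and in particular on all multiples of each $(\xi_t^2-\omega^2\zeta_t^2)^J$. By Hermite interpolation in each variable, the extension has the form
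$$\ell(f)=\sum_{\varsigma\in\{\pm1\}^T}\big(\Psi_\varsigma(\nabla)f\big)(\omega\,\varsigma\odot\zeta)$$
for polynomials $\Psi_\varsigma$ over $\mathbb K$. Write $\Psi_\pm$ for $\Psi_{\pm\mathbf 1}$.

Expand
$$\omega\zeta_t\Big\{\Big(1+\frac{\xi_t^2-\omega^2\zeta_t^2}{\omega^2\zeta_t^2}\Big)^{1/2}-1\Big\}$$
in powers of $\xi_t^2-\omega^2\zeta_t^2$, and truncate at an order exceeding the degrees of $\Psi_\pm$. The result is a polynomial $\theta_t\in\mathfrak a$ that agrees to this order with $\pm(\xi_t\mp\omega\zeta_t)$ at $\xi=\pm\omega\zeta$. For all $k$ and $t$,
$$\ell(p_k)=\lambda_k,\qquad\ell(\theta_tp_k)=0.\tag{13}$$

Multiply $b_\pm$ and all $\Psi_\varsigma$ by a common factor, so that their coefficients are polynomial in $\omega$ and analytic in $\alpha$. Fix $\alpha=\alpha_0$ at which $(b_+,b_-)$ is not identically zero in $\omega$. Put $d(\tau)=m(\alpha_0+\tau)-m(\alpha_0)$. For small $\tau$,
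$$\sum_kp_k(\alpha_0;\xi)\,\tau^k/k!=e^{\xi'd(\tau)},$$
locally uniformly in complex $\xi$. Multiply (13) by $\tau^k/k!$ and sum over $k$. This gives identities in real $\omega\neq0$ between linear combinations of the functions $e^{\omega(\varsigma\odot\zeta)'d(\tau)}$, with coefficients rational in $\omega$.

For $\tau>0$, all coordinates of $d(\tau)$ are positive. The exponents for $\varsigma=\pm\mathbf 1$ are then strictly the largest and the smallest. Exponentials with distinct exponents are linearly independent over the rational functions. Comparing the coefficients of these two gives
$$\Psi_\pm(d(\tau))=b_\pm'd(\tau),\qquad(\partial_t\Psi_\pm)(d(\tau))=0\quad\text{for all }t.$$
Differentiating the first identity in $\tau$ and using the second shows that $b_\pm'd(\tau)$ is constant for small $\tau>0$. By analyticity it is zero for all $\tau$. Thus $b_\pm$ are orthogonal to $V$ and lie in $V$, so both vanish. This contradiction proves (12).

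*Step 4: conclusion.* By (12), there are $2\dim V$ relations whose pairs, written in an orthonormal basis of $V$, form a square matrix with determinant $\Theta(\alpha;\omega)\not\equiv0$. Fix $\alpha_1\in I$ with $\Theta(\alpha_1;\cdot)\not\equiv0$. Suppose that $\mathcal L_{\mathbf c}r(\alpha_1,\cdot)=0$ on $\mathcal B$ for each of these relations.

Put $u_1=\zeta'm(\alpha_1)$, and fix a value $v_1$ of $v$ attained on $\mathcal B$. Differentiating (11) repeatedly in $v$ shows that all even derivatives of the entire function
$$\tau\mapsto\chi_{\mathbf c}(\alpha_1;\partial_u)'\Gamma(u_1+\tau,v_1)$$
vanish at zero. This function is therefore odd. Let $\Pi$ be the projection on $V$, and put $\Gamma_\pm(\tau)=\Pi\Gamma(u_1\pm\tau,v_1)$. Oddness means that
$$\chi_{\mathbf c}(\alpha_1;\partial_\tau)'\Gamma_++\chi_{\mathbf c}(\alpha_1;-\partial_\tau)'\Gamma_-=0.$$
Multiplying this system by its adjugate matrix gives $\Theta(\alpha_1;\partial_\tau)\Gamma_+=0$.

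Gaussian convolution is injective on tempered distributions, so $\Pi G$ solves the same nonzero differential equation with constant coefficients. Hence $\Pi G$ is entire. Since $G-\Pi G$ is constant, $G$ is entire, contrary to the hypothesis. ∎

**Lemma 6.** Let $F$ be nonaffine. For positive $\lambda\ne1$, the functions $1$, $F(\alpha)$ and $F(\lambda\alpha)$ are linearly independent near zero. Among designs with a share $w\in(0,1)$ of ones and $1-w$ of twos, the restriction of $G$ to $u([-1,1])$ is entire for at most one $w$.

*Proof.* A linear dependence makes $F'(\lambda\alpha)/F'(\alpha)$ constant, and $\alpha=0$ shows that the constant is one. Iterating toward zero gives $F'\equiv F'(0)$, so $F$ is affine.

For share $w$ we have $u_w(\alpha)=wF(\alpha)+2(1-w)F(2\alpha)$. If $G$ is entire for two shares $w\ne w'$, then $u_{w'}\circ u_w^{-1}$ and its inverse are both entire. Their composition is the identity on the complex plane, so the first is injective and hence affine. This is a nontrivial linear dependence among $1$, $F(\alpha)$ and $F(2\alpha)$. ∎

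### A.4 Proofs of Theorem 2 and Corollary 1

*Theorem 2(a).* Suppose $\mathcal M$ is not a whole line. Lemma 4 gives a nonzero $\Box\pi\in V$, which is not orthogonal to some $m(\alpha_1)-m(\alpha_2)$ with $\alpha_1,\alpha_2\in[-1,1]$. Lemmas 3 and 1 give $\Delta>0$.

Suppose instead that $\mathcal M=\{m(0)+\tau v:\tau\in\mathbb R\}$, where $v$ has positive coordinates. Both fits are then affine and nonconstant, so unit risks are bounded away from zero and $r$ is quadratic in $\tau$. The variables $(y_t-m_t(0))/v_t$, $t=1,2$, are independent unbiased estimates of $\tau$. So $r$ has an unbiased estimate with bounded variance, and Lemma 2 gives $\Delta=0$.

*Theorem 2(b).* Apply Lemma 5 with $I=(-1,1)$ and $\mathcal B=(\sigma^2,(1+\epsilon)\sigma^2)^T$, normalize $\nu$, and apply Lemma 1. If $F$ is bounded on one side, $G$ is constant on a half-line but not everywhere, so it is not entire. The last claim follows from Lemma 6. ∎

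*Corollary 1(a).* Let $\tilde R(w)$ be the risk of the average, and put $R_+=R(1)+R(2)$. Then $\tilde R(1/2)\le R_+/2$ and
$$\tilde R(w)-\tilde R(\tfrac12)=(w-\tfrac12)\{R(1)-R(2)\}+(w-\tfrac12)^2E\|\hat g(1)-\hat g(2)\|^2.$$
The last expectation is at most $2R_+$. Suppose $R(1)-R(2)\ge\eta R_+$ with $\eta>0$. Every $w\ge1/2$ has risk at least $\tilde R(1/2)$, while $w=1/2-\eta/4$ improves on that by at least $\eta^2R_+/8$. The opposite case is symmetric. Comparing an asymptotically optimal weight with $1/2$ would thus give an asymptotically optimal selection rule, which Theorem 1(a) excludes.

*Corollary 1(b).* The lasso fit of a unit is $x\,S_\lambda(x'y)/\|x\|^2$, where $S_\lambda$ is soft thresholding. The difference of the two fits is a bounded, nonconstant, piecewise linear function of $\zeta'y$, so Lemma 5 applies to it. The difference of the limiting risks equals $-2\int r\,d\mu$ plus a term determined by the mixture.

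At $\alpha=0$ the larger penalty has strictly smaller unit risk. As $\alpha\to\infty$, the unit risk tends to $\{\operatorname{var}(x'y)+\lambda^2\}/\|x\|^2$, so the ranking reverses. The proof of Lemma 1 now applies, with $\mu_0$ and $\mu_1$ replaced by point masses at two types with opposite rankings. ∎

### A.5 Proof of Theorem 3

Constants here depend only on $F$ and $\sigma$, and $T$ is large.

*Preliminaries.* Choose a rectangle $\Omega=\{|\operatorname{Re}w|\le3,\ |\operatorname{Im}w|\le\rho\}$ such that $F$ is holomorphic near $2\Omega$, with $\operatorname{Re}F'\ge c$ there. On $\Omega$, each $m_t$ is bounded and satisfies
$$c|w-w'|\le|m_t(w)-m_t(w')|\le C|w-w'|,\tag{14}$$
and the same holds for $u$. So $u(\Omega)$ contains a complex neighborhood of $u([-2,2])$ of fixed size, on which every $G_t$ is holomorphic and bounded by $C$.

Let $X=\zeta'e$, which is sub-Gaussian with variance of order $1/T$. There is $\delta_0>0$ such that $|X|\le\delta_0$ implies $\zeta'y\in u([-2,2])$. On this event, $\|\pi(y)-m(\alpha)\|^2$ lies between $cTX^2$ and $CTX^2$. The complement has probability at most $2e^{-cT}$, and the loss never exceeds $T^2X^2$. Hence
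$$c\le\text{unit risk}\le C\quad\text{for all types.}\tag{15}$$

*Part (a).* The point $\tilde\alpha$ is at distance at least $\min\{\rho,2\}$ from the boundary of $\Omega$. By (14) and the maximum principle, the coordinates of $f_k$ are holomorphic and bounded by $C^{k+1}$ on $\Omega$. By construction,
$$m(\alpha)=\sum_{k=0}^{K-1}f_k(\tilde\alpha)\prod_{l\le k}\big(m_{t_l}(\alpha)-m_{t_l}(\tilde\alpha)\big)+f_K(\alpha)\prod_{l\le K}\big(m_{t_l}(\alpha)-m_{t_l}(\tilde\alpha)\big).$$
The sum over $k$ is $E[\check m(S)\mid\tilde\alpha]$.

The error $|\tilde\alpha-\alpha|$ is at most $C$ times the absolute average of $x_te_t$ over the pilot observations, of which there are at least $T/4$. Thus $E|\tilde\alpha-\alpha|^K\le(CK/T)^{K/2}$. For small enough $\kappa_1$,
$$\|E\check m(S)-m(\alpha)\|_\infty\le C(CK/T)^{K/2}\le e^{-cT}.\tag{16}$$

By Bernstein's theorem, each coordinate of $G_L-G$ is at most $Ce^{-cL}$ in absolute value on $u([-2,2])$. This interval is bounded and its length is bounded below, so $\sum_k\|b_k\|_\infty\le C^{L+1}$. Put $U=\sum_t|\zeta_ty_t|$. Independence gives $Ee^{TU}\le C^T$, whence $E(1+U)^k\le C^k$ for $k\le2T$.

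In (7), each monomial is independent of its companion $\check m$. By (16),
$$|E\hat r-m(\alpha)'EG_L(\zeta'y)|\le T\,C^{L+1}e^{-cT}.$$
Next, $\|G(v)\|_\infty\le CT(1+|v|)$. Splitting according to whether $|X|\le\delta_0$, and using the Cauchy–Schwarz inequality on the complement, we get
$$|m(\alpha)'E(G_L-G)(\zeta'y)|\le CTe^{-cL}+T^2C^{L+1}e^{-cT}.$$
For small enough $\kappa_2$, the bias of $\hat r$ is therefore at most $e^{-cT}$. For fixed $T$, $\hat r$ has polynomial growth in $y$, so its variance is uniformly bounded. Lemma 2 and (15) complete the proof.

*A common lower bound.* By (15), $\mathcal D(\mu_0)\le-c$ and $\mathcal D(\mu_1)\ge cT-C$. For any prior, $\zeta'\bar m\in u([-1,1])$, where the $G_t$ are uniformly bounded and Lipschitz. Replacing a share $\kappa$ of a prior thus changes $\mathcal D$ by at most $C\kappa T$. So (10) holds with $\kappa=c/T$. Lemmas 1 and 3 give
$$\Delta(\mathcal S_\sigma)\ge\frac cT\,(\gamma/4)^T\,\big|(m(\alpha_1)-m(\alpha_2))'\Box\pi\big|.\tag{17}$$
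Here $\gamma$ does not depend on $T$ as long as the grid coordinates stay bounded.

*Part (b).* Let $F$ be bounded above; the other case is symmetric. Take $a_t=F(\infty)-1/(Tx_t)$ and $d_t=1/x_t$. Then $\zeta'a=u(\infty)-1/T$, while $\zeta'y\ge u(\infty)$ at every other grid point. Hence
$$\Box\pi=G(u(\infty)-1/T)-G(u(\infty)).$$
Its coordinates are nonpositive, and $x'\Box\pi=-1$. With $\alpha_1=1$ and $\alpha_2=-1$, the last factor in (17) is at least $c$.

*Part (c).* Let $T$ be a multiple of three, and consider the designs of Lemma 6 with $w=1/3$ and $w=2/3$. If the claim fails for every $C$, then $\Delta^{1/T}\to0$ for both.

For either design, $\phi=T^{-1}(m(\alpha_1)-m(\alpha_2))'G$ and $I=u([-1,1])$ do not depend on $T$. Given $v,\,v+2T\eta\in I$, take $a_t=v/x_t$ and $d_t=T\eta/x_t$, which are bounded. Then (17) reads
$$\Delta\ge c(\gamma/4)^T\,\Big|\sum_l(-1)^l\binom{2T}l\phi(v+l\eta)\Big|.$$
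By Whitney's inequality and monotonicity in $k$, the best approximation errors of $\phi$ on $I$ satisfy $E_k^{1/k}\to0$. So $\phi$ is entire on $I$ for all $\alpha_1,\alpha_2\in[-1,1]$. These differences span $V$, so $G$ is entire on $I$ for both designs. This contradicts Lemma 6. ∎

### A.6 Proof of Theorem 1

*Part (a).* Take $T\ge\max\{3,4/h\}$. By Lemma 6, some grouped design of ones and twos has a function $G$ that is not entire. Its leverages are at most $4/T\le h$. If $T$ does not divide $n$, give the leftover observations zero regressors. Lemmas 5 and 1 supply, for every rule, a sequence with all the stated properties along which the rule is not optimal.

*Part (b).* Fix $q$, suppress it, and put $k=\operatorname{tr}P$. By (1), $P(\hat g-g)=Pe$, so $R\ge ck$. Since $Q$ is finite, it suffices to show that the criterion equals $\|e\|^2+R+o_p(R)$. We use the bound $\operatorname{var}(e'Ae)\le C\|A\|_F^2$ for nonrandom $A$.

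For affine $F$, normalize $F(0)=0$. Put $M=I-P(\bar q)$ and $D=\operatorname{diag}(P_{ii}/M_{ii})$. Since $Mg=0$, criterion (2) minus $\|e\|^2+R$ equals
$$2g'(I-P)e+2g'DMe+e'(2DM-P)e-E[e'(2DM-P)e].$$
Its variance is at most $C\{\|(I-P)g\|^2+k\}\le CR$, which is $o(R^2)$.

Now let $h_n=\max_iP_{ii}\to0$. Let $Z$ be the regressor matrix, and put
$$\hat\eta=Z\hat\beta,\qquad W=\operatorname{diag}F'(\hat\eta_i),\qquad H=Z(Z'WZ)^{-1}Z'.$$
The Jacobians of $\hat\eta$ and $\hat g$ in $y$ are $H$ and $J=WH$. As $cP\preceq H\preceq CP$, we have, uniformly in $y$,
$$J_{ii}\le CP_{ii},\qquad\sum_lH_{li}^2\le CP_{ii},\qquad|H_{li}|\le Ch_n.$$
Consequently,
$$\Big|\frac{\partial J_{ii}}{\partial y_i}\Big|=\Big|F''(\hat\eta_i)H_{ii}^2-W_{ii}\sum_lF''(\hat\eta_l)H_{li}^3\Big|\le Ch_nP_{ii}.\tag{18}$$

We first show that the loss concentrates. Let stars denote values at $y=g$, and put
$$\varrho=F(\eta^*+H^*e)-F(\eta^*)-J^*e.$$
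Then $E\|\varrho\|^2\le C\sum_iE(H^*e)_i^4\le Ch_nk$. The index $\eta^*+H^*e$ solves (1) for the response $y+\varrho$, and the fit is Lipschitz in the response. Hence $\hat g-g$ differs from $F(\eta^*)-g+J^*e$ by at most $C\|\varrho\|$ in norm. The squared norm of the latter vector has mean $R(1+o(1))$ and variance at most $CR$. Therefore $\|\hat g-g\|^2=R+o_p(R)$.

We next treat the cross term. Let $E_i$ integrate out $e_i$, and put $v_i=E_i\hat g_i-g_i$. Taylor's formula and (18) give
$$e'(\hat g-g)=\sum_iJ_{ii}e_i^2+\sum_ie_iv_i+O_p(h_nk).$$
For $i\ne l$, independence gives
$$E[e_iv_ie_lv_l]=E[e_i(v_i-E_lv_i)\,e_l(v_l-E_iv_l)].$$
By the Cauchy–Schwarz and Jensen inequalities,
$$E\Big(\sum_ie_iv_i\Big)^2\le CR+C\sum_lE\|\hat g-E_l\hat g\|^2\le CR+C\sum_lP_{ll}\le CR.$$
Finally,
$$\sum_iJ_{ii}|\hat e_i^2-e_i^2|\le Ch_n\|\hat g-g\|^2+C\Big(\sum_iP_{ii}^2e_i^2\Big)^{1/2}\|\hat g-g\|=O_p(h_n^{1/2}R).$$
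Since $\|\hat e\|^2=\|e\|^2+\|\hat g-g\|^2-2e'(\hat g-g)$, criterion (3) equals $\|e\|^2+R+o_p(R)$. ∎
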